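# CONVEX TRACE FUNCTIONS BEYOND CIRCULAR CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-term spectral decomposition of a circular cone has a canonical extension to a proper cone in $\mathbb R^n$, $n\ge3$, once an axis interior to the cone and to its dual is fixed. We classify the cones for which this decomposition gives a convex trace function for every convex function, monotone or not. Equivalently, we classify the convex bodies that are translates of their polars. These cones form an infinite-dimensional family, and every proper cone in $\mathbb R^{n-1}$ is linearly isomorphic to a face of one of them. A member that is semialgebraic, or whose base has $C^2$ boundary, is a rotated second-order cone, but $C^{1,1}$ regularity does not force this. For $p$-order cones with $2<p<\infty$, we show that the convexity theorem of Wu, Chang and Lin for increasing functions holds exactly from a critical angle on, and we find its squared tangent within a factor of 3.

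*2020 Mathematics Subject Classification.* 26B25, 52A20, 52A41, 90C25.
*Key words and phrases.* Circular cone, trace function, convexity, polar body, Moreau envelope.

## 1. Introduction

For $0^\circ<\theta<90^\circ$, the circular cone in $\mathbb R^n$ is
$$\mathcal L_\theta:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid x_1\ge\|x_2\|\cot\theta\},$$
and $\mathcal K^n:=\mathcal L_{45^\circ}$ is the second-order cone. Throughout, $n\ge3$ and $e:=(1,0)$. Zhou and Chen [12] decompose each $x\in\mathbb R^n$ as
$$x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)},\qquad \lambda_1(x)\le\lambda_2(x), \tag{1.1}$$
with $\lambda_1(x)=x_1-\|x_2\|\cot\theta$ and $\lambda_2(x)=x_1+\|x_2\|\tan\theta$. The trace of $x$ and the trace function of a scalar function $f$ are
$$\operatorname{tr}(x):=\lambda_1(x)+\lambda_2(x),\qquad f^{\rm tr}(x):=f(\lambda_1(x))+f(\lambda_2(x)). \tag{1.2}$$

For $\mathcal K^n$, Chen, Liao and Pan [3] show that $f^{\rm tr}$ inherits convexity from $f$. Analogues in which one sums over all eigenvalues hold for symmetric cones [2] and for hyperbolicity cones [1]. For circular cones, inequalities for the trace are studied in [13]. Wu, Chang and Lin [11, Theorem 2.4] prove that $f^{\rm tr}$ is convex on $\mathcal L_\theta$, for a convex $f$ of class $C^2$, under a monotone condition: either $\theta\le45^\circ$ and $f$ decreases, or $\theta\ge45^\circ$ and $f$ increases. Their Example 3.4, with $f(t)=(t-1)^2$, shows that $\mathcal K^n$ is the only circular cone for which monotonicity can be dropped. They end by pointing to other nonsymmetric cones, for which a decomposition must first be found.

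The formulas of [12] suggest which decomposition to take. With $K=\mathcal L_\theta$ and $K^*$ its dual cone, the spectral vectors satisfy
$$u_x^{(1)}\in\partial K^*,\qquad u_x^{(2)}\in\partial K,\qquad u_x^{(1)}+u_x^{(2)}=e. \tag{1.3}$$
Call a closed convex cone $K$ *admissible* if $e\in\operatorname{int}K\cap\operatorname{int}K^*$. Every proper cone (closed, convex, pointed and solid) becomes admissible after a rotation. The base $B:=\{y\mid(1,y)\in K\}$ of an admissible cone is a convex body with $0$ in its interior. Let $g$ be its gauge and $h$ its support function, so that
$$K=\{x\mid x_1\ge g(x_2)\},\qquad K^*=\{x\mid x_1\ge h(-x_2)\}.$$
Conditions (1.1) and (1.3) give $x-\lambda_1e\in\partial K$ and $\lambda_2e-x\in\partial K^*$. They therefore force
$$\lambda_1(x)=x_1-g(x_2),\qquad\lambda_2(x)=x_1+h(x_2). \tag{1.4}$$
Conversely, they hold with these values and with
$$u_x^{(1)}=\frac{(h(x_2),-x_2)}{g(x_2)+h(x_2)},\qquad u_x^{(2)}=\frac{(g(x_2),x_2)}{g(x_2)+h(x_2)},$$
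where any nonzero vector replaces $x_2$ if $x_2=0$. These two vectors need not be orthogonal. From now on (1.2) always refers to (1.4). Decompositions of other kinds are surveyed in [6], and we make no claim about them.

Our main result, Theorem 3.2, describes all admissible cones for which the monotone condition can be dropped. They are parametrized by a direction, a number $c\ge1$, and a function $\omega$ on $\mathbb R^{n-2}$ with 1-Lipschitz gradient such that
$$\omega(cz)=-c^2\omega(z).$$
Section 2 treats monotone functions. Section 4 gives explicit cones and the bounds on the angle for $p$-order cones.

These problems lead to equations with a history outside cone programming. Molchanov [7] solves $B=B^\circ+T$, where $B^\circ$ is the polar of $B$, by continued fractions, for instance when $T$ is compact and contains the unit ball. We obtain existence for every nonempty compact convex $T$, uniqueness whenever $0\in T$, and all solutions when $T$ is a point. Reem and Reich [9] study fixed points of polarity composed with a linear map. Our equation (3.6) belongs to the family of Iusem, Reem and Reich [4], whose uniqueness theorem covers it under a second-order smoothness assumption. In one variable it is an instance of the classical problem of iterative square roots [5]. We solve it in every dimension, without smoothness, by means of Moreau's identity [8].

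## 2. The monotone case

We write $D$ for the closed unit ball of $\mathbb R^{n-1}$ and $h_T$ for the support function of a set $T$. Thus $h=h_B$ and $g=h_{B^\circ}$. An elementary lemma reduces our questions to questions about the trace.

**Lemma 2.1.** *Let $K$ be admissible.*

1. *If $\operatorname{tr}$ is convex (resp. concave, linear), then $f^{\rm tr}$ is convex on $\mathbb R^n$ for every increasing (resp. decreasing, arbitrary) convex $f:\mathbb R\to(-\infty,\infty]$.*
2. *If $f^{\rm tr}$ is convex on $K$ and $f$ has a positive (resp. negative) derivative at some $t>0$, then $\operatorname{tr}$ is convex (resp. concave).*

*Proof.* (1) The function $F(m,\rho):=f(m-\rho)+f(m+\rho)$ is jointly convex and even in $\rho$, hence nondecreasing in $\rho\ge0$. If $f$ is monotone, then $F$ is monotone in $m$ in the same sense. We have
$$f^{\rm tr}(x)=F\big(\tfrac12\operatorname{tr}(x),\ \tfrac12(g+h)(x_2)\big),$$
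and $g+h$ is convex and nonnegative. The composition rule gives all three assertions.

(2) For $\varepsilon>0$ we have $\lambda_i(te+\varepsilon x)=t+\varepsilon\lambda_i(x)$. Hence
$$f'(t)\operatorname{tr}(x)=\lim_{\varepsilon\to0^+}\frac{f^{\rm tr}(te+\varepsilon x)-2f(t)}{\varepsilon}.$$
Since $te\in\operatorname{int}K$, the quotient is convex on any given ball once $\varepsilon$ is small. □

By (1.4), $\operatorname{tr}(x)=2x_1+(h-g)(x_2)$. So the trace is convex if and only if $h-g=h_T$ for a nonempty compact convex set $T$, that is,
$$B=B^\circ+T. \tag{2.1}$$
The base of $K^*$ is $-B^\circ$, so the trace associated with $K^*$ is $x\mapsto-\operatorname{tr}(-x)$. Duality therefore exchanges the convex and concave cases.

**Theorem 2.2.** *For every nonempty compact convex $T\subset\mathbb R^{n-1}$ there is an admissible cone with $\operatorname{tr}(x)=2x_1+h_T(x_2)$. Such a cone contains $\mathcal K^n$ if and only if $0\in T$, and in that case it is unique.*

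*Proof.* Let $\tau:=\max_{y\in T}\|y\|$, and choose $\varepsilon\in(0,1)$ with $\varepsilon-1/\varepsilon<-\tau$. Consider the convex bodies with $\varepsilon D\subseteq B\subseteq(\tau+1/\varepsilon)D$. Their support functions form a compact convex set of continuous functions on the unit sphere. The map
$$B\mapsto\operatorname{conv}\big((B^\circ+T)\cup\varepsilon D\big)$$
sends this family continuously into itself. By Schauder's theorem it has a fixed point $B$, for which $h=\max\{g+h_T,\varepsilon\}$ on the sphere.

Let $\rho=h(w)$ be the minimum of $h$ on the sphere. Then $\rho D\subseteq B$ and $\rho w\in\partial B$, so $g(w)=1/\rho$. It follows that $\rho-1/\rho\ge h_T(w)\ge-\tau$, whence $\rho>\varepsilon$. Thus $h=g+h_T$, which proves existence.

For a solution of (2.1), $0\in T$ is equivalent to $h\ge g$, that is, to $B^\circ\subseteq B$. This inclusion gives $\langle y,y\rangle\le1$ on $B^\circ$, hence $D\subseteq B$. Conversely, $D\subseteq B$ gives $B^\circ\subseteq D\subseteq B$. So $0\in T$ if and only if $\mathcal K^n\subseteq K$.

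Finally, let $0\in T$ and let $B_1,B_2$ be two solutions. On the sphere, $g_i\le1\le h_i$. Let $m\ge1$ be the least number with $B_1\subseteq mB_2$ and $B_2\subseteq mB_1$. After relabeling, $h_1(w)=mh_2(w)$ for some unit vector $w$. Since $g_1\le mg_2$,
$$(m-1)h_2(w)=h_1(w)-h_2(w)=g_1(w)-g_2(w)\le(m-1)g_2(w).$$
If $m>1$, this forces $h_2(w)=g_2(w)=1$. Then $h_T(w)=0$, so $h_1(w)=g_1(w)=1$, contradicting $h_1(w)=mh_2(w)$. Hence $B_1=B_2$. □

Lemma 2.1 and Theorem 2.2 together give the following.

**Corollary 2.3.** *Equation (2.1) is a bijection between the compact convex sets $T\ni0$ and the admissible cones $K\supseteq\mathcal K^n$ for which $f^{\rm tr}$ is convex for every increasing convex $f$. The duals of these cones are exactly the admissible cones inside $\mathcal K^n$ with the same property for decreasing $f$.*

The cones of [11, Theorem 2.4] come from the balls $T=|\tan\theta-\cot\theta|\,D$.

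## 3. Convexity without the monotone condition

Put $q:=\frac12\|\cdot\|^2$ on $\mathbb R^{n-2}$. For a closed proper convex function $\varphi$, let $\varphi^*$ be its conjugate and set
$$M_\varphi(\zeta):=\min_z\{\varphi(z)+q(\zeta-z)\},\qquad\omega_\varphi:=2M_\varphi-q.$$
Let $\Omega$ be the set of differentiable functions $\omega$ with 1-Lipschitz gradient. Equivalently, $q+\omega$ and $q-\omega$ are finite and convex. In this notation, Moreau's characterization of the envelopes $M_\varphi$ and his identity $M_\varphi+M_{\varphi^*}=q$ read as follows.

**Lemma 3.1** (Moreau [8]). *The map $\varphi\mapsto\omega_\varphi$ is a bijection from the closed proper convex functions onto $\Omega$, with inverse*
$$\varphi=\big(\tfrac12(q-\omega)\big)^*-q. \tag{3.1}$$
*Moreover $\omega_{\varphi^*}=-\omega_\varphi$, and*
$$y\in\partial\varphi(z)\iff y-z=\nabla\omega_\varphi(y+z). \tag{3.2}$$

A linear trace has the form $2x_1+\langle a,x_2\rangle$ with $a\in\mathbb R^{n-1}$. Fix $a$, and write $a=(c-1/c)\hat a$ with $c\ge1$ and $\|\hat a\|=1$. Decompose $x_2=s\hat a+z$ with $z\in\hat a^\perp\cong\mathbb R^{n-2}$, and put
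$$\xi:=\frac{x_1+cs}{\sqrt{1+c^2}},\qquad\eta:=\frac{cx_1-s}{\sqrt{1+c^2}},\qquad b:=c+\frac1c.$$
Then $(\xi,\eta,z)$ are orthonormal coordinates on $\mathbb R^n$, and $x_1=(\xi+c\eta)/\sqrt{1+c^2}$. Triples will always refer to these coordinates. Define
$$K_\varphi:=\operatorname{cl}\{(\xi,\eta,z)\mid\xi>0,\ \eta\ge\xi\varphi(z/\xi)\},$$
$$\Omega_c:=\{\omega\in\Omega\mid\omega(cz)=-c^2\omega(z)\text{ for all }z\}.$$

**Theorem 3.2.** *The map $\omega\mapsto K_\varphi$, with $\varphi$ given by (3.1), is a bijection from $\Omega_c$ onto the set of admissible cones with $\operatorname{tr}(x)=2x_1+\langle a,x_2\rangle$.*

*Proof.* Let $S$ be the involution $S(x_1,x_2):=(x_1,\,x_1a-x_2)$. Expanding the definitions of $\xi$ and $\eta$ gives
$$\begin{aligned}[x',x]:=\langle Sx',x\rangle&=x_1'x_1+x_1'\langle a,x_2\rangle-\langle x_2',x_2\rangle\\&=c^{-1}\xi'\eta+c\,\eta'\xi-\langle z',z\rangle.\end{aligned} \tag{3.3}$$
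For a closed convex cone $K$, let
$$K^\#:=S(K^*)=\{x'\mid[x',x]\ge0\text{ for all }x\in K\}.$$
If $K$ is admissible, then $K^\#$ is the cone over $B^\circ+a$. By (2.1), $K$ has the required trace if and only if $K=K^\#$. Note that any cone with $K=K^\#$ satisfies
$$[x,x]=b\,\xi\eta-\|z\|^2\ge0\qquad(x\in K). \tag{3.4}$$
We will use twice that a closed convex cone in $\{\xi\ge0\}$ that meets $\{\xi=1\}$ is the closed conic hull of that slice.

*Step 1.* We show that, for every closed proper convex $\varphi$,
$$(K_\varphi)^\#=K_\psi,\qquad\text{where }\psi(z):=c^{-2}\varphi^*(cz). \tag{3.5}$$
Since $(0,1,0)\in K_\varphi$, formula (3.3) gives $\xi'\ge0$ on $(K_\varphi)^\#$. A point $(1,\eta',z')$ lies in $(K_\varphi)^\#$ if and only if
$$c^{-1}\varphi(z)+c\eta'-\langle z',z\rangle\ge0\quad\text{for all }z,$$
that is, if and only if $\eta'\ge\psi(z')$. This proves (3.5). The slice of $K_\varphi$ at $\xi=1$ is the epigraph of $\varphi$. Hence $K_\varphi$ determines $\varphi$, and $K_\varphi=(K_\varphi)^\#$ if and only if
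$$\varphi^*(cz)=c^2\varphi(z)\quad\text{for all }z. \tag{3.6}$$

*Step 2.* Let $K=K^\#$ be admissible. On $K$ we have $\xi\eta\ge0$ by (3.4), and $\xi+c\eta\ge0$. So $\xi,\eta\ge0$ on $K$. By (3.3), the points $(1,0,0)$ and $(0,1,0)$ lie in $K^\#=K$. The slice of $K$ at $\xi=1$ is therefore nonempty, closed, convex, contained in $\{\eta\ge0\}$, and stable under increasing $\eta$. It is thus the epigraph of a closed proper convex $\varphi$. Hence $K=K_\varphi$, and $\varphi$ solves (3.6).

*Step 3.* Conversely, let $\varphi$ solve (3.6) and put $K:=K_\varphi=K^\#$. By (3.4), $\eta\ge0$ on the slice $\xi=1$, so $\xi,\eta\ge0$ on $K$. By (3.4) again, $\xi$ and $\eta$ vanish together only at the origin. Thus $x_1>0$ on $K\setminus\{0\}$, which means that $e\in\operatorname{int}K^*$. Since $K^*=S(K)$ and $S$ preserves $x_1$, we also have $x_1>0$ on $K^*\setminus\{0\}$. Hence $e\in\operatorname{int}K$, and $K$ is admissible.

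*Step 4.* With $\psi$ as in (3.5), a change of variable gives $M_\psi(\zeta)=c^{-2}M_{\varphi^*}(c\zeta)$. By Lemma 3.1,
$$\omega_\psi(\zeta)=c^{-2}\omega_{\varphi^*}(c\zeta)=-c^{-2}\omega_\varphi(c\zeta).$$
So (3.6), which says that $\varphi=\psi$, is equivalent to $\omega_\varphi\in\Omega_c$. □

**Corollary 3.3.** *For an admissible cone $K$, the following are equivalent.*

1. *$f^{\rm tr}$ is convex on $\mathbb R^n$ for every convex $f$.*
2. *$f^{\rm tr}$ is convex on $K$ for $f(t)=(t-1)^2$.*
3. *The base $B$ is a translate of $B^\circ$.*
4. *$K$ is one of the cones of Theorem 3.2, for some $a$.*

*Proof.* Clearly (1) implies (2). Under (2), Lemma 2.1 at $t=\frac12$ and $t=2$ shows that the trace is both concave and convex, hence linear. Linearity implies (1) by Lemma 2.1. It is equivalent to (3) by (2.1), and to (4) by Theorem 3.2. □

The choice $\omega=0$ gives $\varphi=q$ and the rotated second-order cone $\{2\xi\eta\ge\|z\|^2,\ \xi,\eta\ge0\}$. When $a=0$ there is no other choice, since $\Omega_1=\{0\}$. This covers every base with $B=-B$, and so explains [11, Example 3.4].

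When $a\ne0$, the convex set $\Omega_c$ is infinite-dimensional. Indeed, take any $\omega_1\in\Omega$ with compact support in the shell $A:=\{\zeta\mid1<\|\zeta\|<c\}$, and set
$$\omega(\zeta):=\sum_{k\in\mathbb Z}(-1)^kc^{2k}\omega_1(c^{-k}\zeta). \tag{3.7}$$
Near any nonzero point at most one term is nonzero, so $\nabla\omega$ is locally 1-Lipschitz there. Also $\omega(\zeta)=O(\|\zeta\|^2)$ and $\nabla\omega(\zeta)=O(\|\zeta\|)$, so $\omega$ is $C^1$ at the origin. Hence $\omega\in\Omega_c$, and $\omega=\omega_1$ on $A$. This freedom is enough to prescribe a face.

**Theorem 3.4.** *Let $C\subset\mathbb R^{n-1}$ be any proper cone, and let $45^\circ<\theta<90^\circ$. There is an admissible cone $K$ with $\mathcal L_{90^\circ-\theta}\subseteq K\subseteq\mathcal L_\theta$ such that $f^{\rm tr}$ is convex for every convex $f$, and $K$ has an exposed face linearly isomorphic to $C$.*

*Proof.* Take $c=\tan\theta$ and any $\hat a$. For each cone of Theorem 3.2, the inequality $[x,x]\ge0$ at $x=(1,y)$ says that $\|y-a/2\|\le b/2$ on $B$. Since $(\|a\|+b)/2=c$, both $B$ and $B^\circ=B-a$ lie in $cD$. Thus $c^{-1}D\subseteq B\subseteq cD$, which gives the two inclusions. It remains to choose $\omega$.

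The cone $C$ is linearly isomorphic to the cone over some convex body $P\subset\mathbb R^{n-2}$. Put
$$\psi_0:=\max\{q,\ 1+h_P\},\qquad\omega_0:=-\omega_{\psi_0}.$$
Outside a bounded set $\psi_0=q$. So for large $\|\zeta\|$ the minimum defining $M_{\psi_0}(\zeta)$ is attained at $\zeta/2$ and equals $q(\zeta)/2$. Hence $\omega_0$ has compact support. Near the origin $\psi_0=1+h_P$, so $\partial\psi_0(0)=P$. By (3.2),
$$v+\nabla\omega_0(v)=0\iff v\in P. \tag{3.8}$$

Fix $\zeta_0\in A$ and put $\omega_1(\zeta):=\delta^2\omega_0((\zeta-\zeta_0)/\delta)$, which belongs to $\Omega$. Choose $\delta>0$ so small that $A$ contains both $\zeta_0+\delta P$ and the support of $\omega_1$. Define $\omega$ by (3.7) and $\varphi$ by (3.1), and let $K:=K_\varphi$.

Let $y_0:=\zeta_0/2$, and let $Z$ be the convex set of minimizers of $\varphi-\langle y_0,\cdot\rangle$. By (3.2), $y_0+Z$ is the set of solutions of
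$$\zeta-\zeta_0+\nabla\omega(\zeta)=0.$$
By (3.8), its intersection with the open set $A$ is the nonempty compact set $\zeta_0+\delta P$. Since $y_0+Z$ is connected, it equals this set. So $Z=y_0+\delta P$.

The linear function $\eta-\langle y_0,z\rangle+\varphi^*(y_0)\xi$ is nonnegative on $K$. By (3.4), its only zero in $K\cap\{\xi=0\}$ is the origin. The face that it exposes is therefore the cone over $\{(1,\varphi(z),z)\mid z\in Z\}$. As $\varphi$ is affine on $Z$, this set is an affine copy of $P$. □

In contrast, a mild regularity assumption leaves only $\omega=0$. The smooth case below is in line with the uniqueness theorem of [4].

**Theorem 3.5.** *Let $K$ satisfy the conditions of Corollary 3.3. Suppose that $\partial B$ is of class $C^2$, or that $K$ is semialgebraic, or more generally definable in an o-minimal structure on the real field. Then $\omega=0$, so $K$ is a rotated copy of $\mathcal K^n$.*

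*Proof.* Write $K=K_\varphi$. By (3.4), $\varphi\ge\|\cdot\|^2/b$. Taking conjugates and using (3.6), we obtain
$$\frac1b\|z\|^2\le\varphi(z)\le\frac b4\|z\|^2. \tag{3.9}$$
Conjugating (3.6) gives $\varphi(cz)=c^2\varphi^*(z)$, and therefore
$$\varphi(c^2z)=c^4\varphi(z). \tag{3.10}$$

Under either hypothesis, $L(z):=\lim_{t\to0^+}\varphi(tz)/t^2$ exists for every $z$. In the smooth case this follows from Taylor's formula, since $\varphi$ is $C^2$ near $0$ and satisfies (3.9). In the definable case the quotient is bounded, and it is monotone for small $t$ by the monotonicity theorem [10, Chapter 3].

We may assume $c>1$. Taking $t=c^{-2k}$ and using (3.10), we get $\varphi=L$. So $\varphi$ is positively homogeneous of degree two, and (3.6) becomes $\varphi^*=\varphi$. Lemma 3.1 now gives $\omega=-\omega$. □

In particular, the cones with $\omega\ne0$ are not semialgebraic. They are thus neither symmetric cones nor hyperbolicity cones, and they lie outside the scope of [1, 2].

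## 4. Examples and counterexamples

The first two examples have convex $f^{\rm tr}$ for every convex $f$. After them we turn to familiar cones for which even the monotone statement can fail.

**Example 4.1.** *A polygon with infinitely many sides, $n=3$, $c=2$.*

Let $\varphi$ be the piecewise linear interpolant of $\frac25z^2$ at the points $\pm4^k$, $k\in\mathbb Z$, with $\varphi(0)=0$. Its slope on $[4^k,4^{k+1}]$ is $2\cdot4^k$. Hence $\varphi^*$ is even and piecewise linear with nodes $\pm2\cdot4^k$, and
$$\varphi^*(2\cdot4^k)=2\cdot16^k-\tfrac25\cdot16^k=4\varphi(4^k).$$
So (3.6) holds. The base $B$ is the closed convex hull of the points
$$\Big(\frac{10-2t^2}{5+4t^2},\ \frac{5\sqrt5\,t}{5+4t^2}\Big),\qquad t=\pm4^k,\quad k\in\mathbb Z,$$
and $B=B^\circ+(\frac32,0)$. Both bounds in (3.9) are attained, the first at $z=1$ and the second at $z=\frac85$.

**Example 4.2.** *$\omega(z)=\varepsilon\|z\|^2\sin(\pi\ln\|z\|/\ln c)$, $c>1$.*

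Here $\omega(cz)=-c^2\omega(z)$, so the Hessian of $\omega$ is bounded off the origin. Choose $\varepsilon>0$ so that $\nabla\omega$ is $\frac12$-Lipschitz. Then $|\omega|\le q/2$, and (3.1) gives $q/3\le\varphi\le3q$.

The map $\zeta\mapsto z=(\zeta-\nabla\omega(\zeta))/2$ is a homeomorphism fixing $0$, and it is an analytic diffeomorphism off $0$. By (3.2), $\nabla\varphi(z)=\zeta-z$. So $\varphi$ is analytic off the origin.

The slice of $K_\varphi$ at $\eta=1$ is an epigraph $\{\xi\ge\chi(z)\}$, where $\chi(0)=0$ and, for $z\ne0$, $\xi=\chi(z)$ solves $\xi\varphi(z/\xi)=1$. The derivative of the left side in $\xi$ is $-\varphi^*(\nabla\varphi(z/\xi))<0$. Hence $\chi$ is also analytic off the origin, and it inherits (3.10).

By (3.10), both $\varphi$ and $\chi$ have bounded Hessians off the origin and are of class $C^{1,1}$. The two slices meet every ray of $K_\varphi$. So $\partial B$ is of class $C^{1,1}$ and is real analytic except at two points. Since $\omega\ne0$, the class $C^2$ in Theorem 3.5 cannot be replaced by $C^{1,1}$.

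**Example 4.3.** *Polyhedral cones.*

Let $B$ be a polytope and let $y_0$ be a point of $B$ farthest from the origin. Then $y_0$ is the only maximizer of $\langle y_0,\cdot\rangle$ on $B$. So it is a vertex, and $h$ is linear near $y_0$. If $h-g$ were convex, then $g$ would be both convex and concave near $y_0$. Then $\partial B$ would be flat at a vertex, which is impossible for $n\ge3$. The same argument applies to $K^*$. Hence the trace of an admissible polyhedral cone is neither convex nor concave.

Finally, consider the $p$-order cones
$$\mathcal L_{\theta,p}:=\{x\mid x_1\ge\|x_2\|_p\cot\theta\},\qquad1<p<\infty.$$
With $r:=p/(p-1)$, the dual cone is $\mathcal L_{90^\circ-\theta,\,r}$. Apart from the circular case, it therefore suffices to treat $p>2$. Then $\mathcal L_{\theta,p}$ contains both $\mathcal K^n$ and its own dual as soon as $\theta\ge45^\circ$. Convexity of the trace needs a larger angle, which tends to $90^\circ$ as $n\to\infty$.

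**Theorem 4.4.** *Let $2<p<\infty$ and $\gamma:=\frac{p-2}{p(p-1)}$. The trace of $\mathcal L_{\theta,p}$ is never concave. It is convex if and only if $\theta\ge\theta^*$, where $\theta^*=\theta^*(n,p)$ satisfies*
$$\tfrac13(p-1)^2(n-1)^\gamma\ \le\ \tan^2\theta^*\ \le\ (p-1)^2(n-1)^\gamma .$$
*Moreover $\tan^2\theta^*\ge2^{2/p-1}(p-1)^2>1$, and the first of these two inequalities is an equality when $n=3$.*

*Proof.* Put $d:=n-1$. The trace is $2x_1+N(x_2)\cot\theta$, where
$$N(y):=\|y\|_r\tan^2\theta-\|y\|_p.$$
Since $r<p$, the function $t\mapsto N(1,t,0,\dots,0)$ has a strict local minimum at $0$. So $N$ is not concave.

On a line that misses the origin and lies in no coordinate hyperplane, $N$ is $C^1$, and it is $C^2$ except at finitely many points. Such lines are dense. By continuity and symmetry, $N$ is therefore convex if and only if its Hessian is positive semidefinite at every $y$ with positive coordinates.

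For such $y$ and for $v\in\mathbb R^d$, put
$$S_p:=\sum_iy_i^p,\qquad V_p:=\min_{m\in\mathbb R}\sum_iy_i^p(v_i-m)^2,$$
and define $S_r,V_r$ likewise. The second derivative of $\|\cdot\|_p$ at $y$ in the direction $(y_iv_i)_i$ is $(p-1)S_p^{1/p-1}V_p$, and similarly for $r$. Since $r-1=1/(p-1)$, the function $N$ is convex if and only if
$$\tan^2\theta\ge(p-1)^2\sup R,\qquad R:=\frac{S_r^{1/p}}{S_p^{1/r}}\cdot\frac{V_p}{V_r},$$
where the supremum is over positive $y$ and nonconstant $v$. This defines $\theta^*$.

The ratio $R$ does not change when $y$ is scaled, so assume $\max_iy_i=1$. Then $V_p\le V_r$ and $S_p\ge1$. Hölder's inequality gives $S_r\le d^{1-r/p}S_p^{r/p}$. As $(1-r/p)/p=\gamma$, we get
$$R\le d^\gamma S_p^{\,r/p^2-1/r}\le d^\gamma.$$

For the lower bounds, take $y=(1,1,t,\dots,t)$ and $v=(1,-1,0,\dots,0)$, so that $V_p=V_r=2$. With $t=d^{-1/p}$ we have $S_r\ge d^{1-r/p}$ and $S_p\le3$. Hence $R\ge d^\gamma/3$. Letting $t\to0$ instead gives $\sup R\ge2^{1/p-1/r}=2^{2/p-1}$. The product $2^{2/p-1}(p-1)^2$ exceeds $1$ because $\ln(p-1)\ge1-2/p>0$.

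When $d=2$, scale $y$ so that $y_1y_2=1$. Then $V_p=(v_1-v_2)^2/S_p$, $V_r=(v_1-v_2)^2/S_r$, and $2\le S_r\le S_p$. Therefore
$$R=\frac{S_r^{1+1/p}}{S_p^{1+1/r}}\le S_p^{1/p-1/r}\le2^{2/p-1}.$$
This proves the equality for $n=3$. □

By Lemma 2.1, if $\theta<\theta^*$, then a differentiable $f$ whose trace function is convex on $\mathcal L_{\theta,p}$ must be constant on $(0,\infty)$. This includes the standard $p$-order cone, for which $\theta=45^\circ$.

## 5. Conclusion

For the decomposition (1.1), (1.3), the theorem of [11] extends to a cone exactly when one of the bodies $B$ and $B^\circ$ is a Minkowski summand of the other. The monotone condition can be removed exactly when they are translates. The cones with the latter property are varied enough to carry every proper cone of one dimension less as a face, yet apart from rotated second-order cones none is semialgebraic or has a $C^2$ base. We have not determined the number of solutions of (2.1) when $T$ misses the origin and is not a point, nor the exact value of $\theta^*$ for $n\ge4$.
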